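\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\ab}{\bar a}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\newcommand{\Mbr}{M_{\mathrm{br}}}
\newcommand{\Mup}{M_{\mathrm{up}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Exponential Convergence for Deep Operator Networks:\\
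Analytic Fluctuations of a Non-Analytic Diffusion Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marcati and Schwab emulated the coefficient-to-solution map of periodic diffusion problems with analytic coefficients by operator networks of size polynomial in $L=|\log\eps|$, where $\eps$ is the accuracy. We determine what remains of this when the analytic input is added to a fixed nominal coefficient that is not analytic. We work in dimension $d\geq2$ with a fixed nonzero analytic load, linear encoders and ReLU branch networks. The trunk functions are arbitrary and are not counted in the size.

For nominal coefficients with Fourier decay $e^{-\omega(|\xi|)}$, polylogarithmic size is possible throughout the class if and only if $\omega$ grows at least like a power, which is Gevrey regularity. For $\omega(t)=\log^\theta(1+t)$, the logarithm of the worst-case optimal size has exact order $L^{d/(2d+1)}$ if $\theta\leq1+1/d$, and $(L\log L)^{1/(1+\theta)}$ otherwise. The first order is also the worst case over all bounded, uniformly elliptic nominal coefficients, and a Baire-generic $C^\infty$ coefficient attains its exponent along a sequence of accuracies. The same statements hold for the number of trunk functions, and for ReLU networks that output only a homogenized coefficient.
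\end{abstract}

\noindent\textbf{Key words.} Operator networks, lower bounds, Kolmogorov widths, elliptic PDEs, homogenization

\noindent\textbf{AMS subject classifications.} 35J15, 35B27, 41A46, 68T07

\section{Introduction}
Marcati and Schwab \cite{MS} proved that the map from the coefficient $a$ to the periodic solution of $-\nabla\cdot(a\nabla u)=f$ is emulated to accuracy $\eps$ by deep operator networks (ONets) of size polynomial in $|\log\eps|$, when $f$ is analytic and $a$ ranges over a uniformly analytic set. They pointed out the same bound for ``upscaling'' networks, which return homogenized coefficients.

In uncertainty quantification the coefficient usually has the form $a=\ab+b$, with a known nominal coefficient $\ab$ and a variable fluctuation $b$. We ask whether analyticity of $b$ alone is enough. There are good reasons to expect so. Translation by $\ab$ changes neither the widths nor the entropy of a set of inputs. The fine structure of $\ab$ can be built into the trunk functions, and an upscaling network need not represent any function of the space variable. We show that exponential convergence nevertheless fails for typical $\ab\in C^\infty$, and we find the rates that replace it.

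\subsection{Existing Results}
The ONets of \cite[Theorem 5.7]{MS} have $O(|\log\eps|^d)$ trunk functions and a branch network of size $O(|\log\eps|^{3d+2}\log^2|\log\eps|)$. Polylogarithmic bounds in polytopes are obtained in \cite{MSpoly}. Both results use analytic regularity of the solutions. The bounds of \cite{KPRS,MSpoly} also express network size through the dimension of a reduced basis. This dimension is in turn a lower bound for architectures with a linear decoder; compare \cite{LMK}.

For a rough nominal coefficient, the available bounds use holomorphic dependence on $b$. Sparse polynomial expansions for analytic fluctuations go back to Todor and Schwab \cite{TS}. Up to logarithmic factors in the exponent, they give spaces of dimension $\exp(O(|\log\eps|^{d/(d+1)}))$. Widths under general holomorphic maps are studied by Cohen and DeVore \cite{CD} and by Li and Zhang \cite{LZ}, who include exponentially decaying widths. Bachmayr and Cohen \cite{BC} showed for certain piecewise constant coefficients that widths can decay faster than polynomial approximation errors.

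General lower bounds for operator learning are proved in \cite{LS}, and learning of cell problems is analyzed in \cite{BKRST}. We know of no earlier lower bound that excludes polylogarithmic size for the linear diffusion equation with analytic fluctuations and a free choice of trunk.

\subsection{Contributions}
We consider $d\geq2$ and a fixed nonzero analytic load. We study three quantities at accuracy $\eps=e^{-L}$: the least number of trunk functions, the least size of a ReLU branch network, and the least size of a ReLU network for the energy. The last case includes homogenized coefficients. Encoders are linear, and the cost of representing the trunk functions is not counted. The logarithms of all three quantities have the following worst-case orders, over bounded sets of uniformly elliptic nominal coefficients.
\begin{center}
\begin{tabular}{ll}
\toprule
nominal coefficient & logarithm of the optimal size\\
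\midrule
Gevrey & $O(\log L)$\\
Fourier decay $\exp(-\log^\theta|\xi|)$, $\theta>1+1/d$ & $\Theta\big((L\log L)^{1/(1+\theta)}\big)$\\
Fourier decay $\exp(-\log^\theta|\xi|)$, $0<\theta\leq1+1/d$ & $\Theta\big(L^{d/(2d+1)}\big)$\\
bounded and measurable & $\Theta\big(L^{d/(2d+1)}\big)$\\
\bottomrule
\end{tabular}
\end{center}
The last line lowers the exponent $d/(d+1)$ given by polynomial expansions to its optimal value. The third line shows that some classes of $C^\infty$ coefficients are already as hard as measurable ones. In the classes defined by Fourier decay, and in $C^\infty$, a generic nominal coefficient attains the exponent along a sequence of accuracies (Theorem \ref{th:rates}). Among all classes defined by a Fourier weight, Gevrey regularity is the exact threshold for polylogarithmic size (Theorem \ref{th:threshold}).

The main work is the lower bound. We add many small, rapidly oscillating modes to $\ab$ and show that their interactions produce many linearly independent functions of $b$. To prove independence, we continue a high derivative of the energy to complex frequencies $\zeta$ with $\zeta\cdot\zeta=0$. There the sum over all orders of interaction becomes an integral against a positive measure, which excludes cancellation.

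Several tools are borrowed. Complex null frequencies and conjugation by $a^{1/2}$ are familiar from the Calder\'on problem \cite{SU}. We keep groups of modes from interfering by the convexity argument of Behrend \cite{Behrend}. Deriving size bounds from the VC dimension follows Yarotsky \cite{Yarotsky}. The upper bounds combine the fixed point formulation used in \cite{MouSuq} with Ewald's splitting \cite{Ewald}, and unroll an iteration as in \cite{KLM,MSpoly}.

\subsection{Structure of this paper}
Section \ref{sec:problem} states the problem, and Section \ref{sec:nets} defines the three measures of size. Section \ref{sec:upper} constructs approximation spaces for the solution set. Section \ref{sec:lower} proves the lower bound and ends with the two main theorems. Section \ref{sec:gen} treats variants of the setting, and Section \ref{sec:conc} concludes. Appendix \ref{sec:app} contains a lemma on holomorphic functions that is used several times.

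\subsection{Notation}
Let $Q=(0,1)^d$ and $\Omega=(\R/\Z)^d$, and let $e_1,\dots,e_d$ be the unit vectors. The product $z\cdot z'=\sum_jz_jz_j'$ is bilinear, also on $\C^d$. We write $\chi_\xi(x)=e^{2\pi\ii\xi\cdot x}$ and $\|v\|_W=\sum_{\xi\in\Z^d}|\widehat v(\xi)|$. The degree of a trigonometric polynomial is the largest $|\xi|_\infty$ in its spectrum. The Fourier multiplier with symbol $m$ is $m(D)$. Functions are identified with multiplication operators, so that
\begin{equation}\label{eq:shift}
m(D)\chi_\eta=\chi_\eta\,m(D+\eta).
\end{equation}
As in \cite{MS}, $\Hol(\Omega;A)$ consists of the real periodic functions with $\|v\|_{W^{j,\infty}(Q)}\leq A^{j+1}j!$ for all $j\in\N_0$. Their Fourier coefficients satisfy $|\widehat v(\xi)|\leq Ce^{-c|\xi|}$, with constants depending on $A$ and $d$. Throughout, $L=|\log\eps|$.

\section{Problem formulation}\label{sec:problem}
Fix $d\geq2$, $\rho\in(0,1)$, $A>0$, a real analytic function $f$ on $\Omega$ with mean zero, and $q\in\R^d$. We assume $(f,q)\neq(0,0)$. Constants $c,C>0$ may depend on these data and may change from line to line.

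For real $a$ with $\|a-1\|_\infty<1$, let $u^a\in H^1(\Omega)$ be the solution with mean zero of
\begin{equation}\label{eq:pde}
-\nabla\cdot\big(a(q+\nabla u^a)\big)=f .
\end{equation}
Define the field and the energy by
\[
E^a=q+\nabla u^a,\qquad J(a)=\int_\Omega a\,E^a\cdot E^a-2fu^a .
\]
For $q=0$, the map $a\mapsto u^a$ is the solution operator of \cite{MS}. For $f=0$, \eqref{eq:pde} is the cell problem of periodic homogenization, and $J(a)=q\cdot a^{\mathrm{hom}}q$.

The nominal coefficients and their admissible fluctuations are
\[
\cA=\{\ab\in L^\infty(\Omega;\R):\|\ab-1\|_\infty<\rho\},\qquad
\cD(\ab)=\{b\in\Hol(\Omega;A):\|\ab+b-1\|_\infty\leq\rho\}.
\]
Any ellipticity bounds $0<a_{\min}<a_{\max}$ take this form after scaling. The setting of \cite{MS} corresponds to $\ab=1$.

A \emph{weight} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. It defines the Banach space $\cB_\omega$ of real functions with
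\[
\|v\|_\omega=\sum_{\xi\in\Z^d}|\widehat v(\xi)|\,e^{\omega(|\xi|_\infty)}<\infty .
\]
For $\omega_\theta(t)=\log^\theta(1+t)$ we write $\cB_\theta$. If $\theta>1$, then $\cB_\theta$ embeds continuously in $C^\infty(\Omega)$.

Let $\Gamma(\xi)=\xi\xi^\top/(\xi\cdot\xi)$ and $\Gamma(0)=0$. Then $\Gamma=\Gamma(D)$ is the orthogonal projection of $L^2(\Omega)^d$ onto gradients. The field $F=E^1$ of the constant coefficient is analytic and not identically zero. The weak formulation gives
\begin{equation}\label{eq:LS}
E^{1+\beta}=F-\Gamma\beta E^{1+\beta},\qquad
J(a')-J(a)=\int_\Omega(a'-a)\,E^a\cdot E^{a'} .
\end{equation}
For the second identity, test both equations with $u^{a'}-u^a$ and add them. By \eqref{eq:LS}, $E^{1+\beta}\in L^2$ and $J(1+\beta)$ extend holomorphically to complex $\beta$ with $\|\beta\|_\infty<1$. On every smaller ball they are bounded and Lipschitz, and
\begin{equation}\label{eq:linearize}
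J(a+h)=J(a)+\int_\Omega h\,E^a\cdot E^a+O(\|h\|_\infty^2).
\end{equation}

\section{Neural operator networks}\label{sec:nets}
\subsection{Measures of size}
A ReLU network $\Phi$ alternates affine maps with the componentwise map $x\mapsto\max(x,0)$, and ends with an affine map. Its size is its number of nonzero weights and biases. Neither depth nor the magnitude of the weights is restricted. An ONet is a map
\[
b\mapsto\sum_i\big[\Phi(\mathcal Eb)\big]_i\,v_i ,
\]
with a linear encoder $\mathcal E$ of finite rank, a branch network $\Phi$, and trunk functions $v_i\in H^1(Q)$. All three may depend on $\ab$ and $\eps$. This includes the ONets of \cite{MS}. For $\ab\in\cA$ we define the following numbers, with all errors taken uniformly over $b\in\cD(\ab)$.
\begin{itemize}
\item $\Ntr(\ab,\eps)$ is the least dimension of a space $V\subset H^1(Q)$ with $\dist_{H^1}(u^{\ab+b},V)\leq\eps$.
\item $\Mbr(\ab,\eps)$ is the least size of the branch network of an ONet that approximates $u^{\ab+b}$ to accuracy $\eps$ in $H^1(Q)$.
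\item $\Mup(\ab,\eps)$ is the least size of a network with $|\Phi(\mathcal Eb)-J(\ab+b)|\leq\eps$ for some linear encoder.
\end{itemize}
A network of size $M$ has at most $M$ outputs that do not vanish identically. Hence $\Ntr\leq\Mbr$.

\subsection{Two results on ReLU networks}
By \cite[Proposition 3]{Yarotsky}, the product of two numbers from a fixed bounded interval is approximated to accuracy $\delta<1/2$ by a network of size and depth $O(|\log\delta|)$.

The pseudodimension of a class of real functions is the largest $R$ for which there are inputs $x_i$ and thresholds $t_i$, $1\leq i\leq R$, such that the numbers $\varphi(x_i)-t_i$ take all $2^R$ sign patterns as $\varphi$ ranges over the class. By \cite{BHLM}, a ReLU architecture on a directed acyclic graph with $W$ parameters and $U$ units has pseudodimension $O(WU)$.

\subsection{From approximation spaces to networks}
\begin{lemma}\label{lem:branch}
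Let $\eps$ be small and $\ab\in\cA$. Suppose that $Z\subset L^2(\Omega;\C^d)$ has dimension $m\geq1$ and that $\dist(E^{\ab+b},Z)\leq3\eps$ for all $b\in\cD(\ab)$. Then $\Mbr(\ab,C\eps)$ and $\Mup(\ab,C\eps)$ are at most $(mL)^C$. The encoder evaluates $b$ at $O(L^d)$ points.
\end{lemma}
\begin{proof}
Choose $v_1,\dots,v_{m'}$ with mean zero, $m'\leq2m$, whose gradients form an orthonormal basis of $\Gamma\Re Z$. Their span is within $C\eps$ of every $u^{\ab+b}$. The trigonometric interpolant $Ib$ on a uniform grid of $O(L^d)$ points satisfies $\|b-Ib\|_\infty\leq\eps$. With $\tilde a=\ab+Ib$, put
\[
\mathbf B_{ij}=\int_\Omega(\tilde a-1)\nabla v_i\cdot\nabla v_j,\qquad
\mathbf r_i=\int_\Omega fv_i-\tilde a\,q\cdot\nabla v_i .
\]
These are affine functions of the samples, and $\|\mathbf B\|_2\leq(1+\rho)/2$. The Galerkin solution has coefficients $\mathbf c=(\mathbf I+\mathbf B)^{-1}\mathbf r$ and energy $|q|^2\int\tilde a-\mathbf r\cdot\mathbf c$. By C\'ea's lemma and Lipschitz continuity, both have error $O(\eps)$.

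Perform $O(L)$ steps of $\mathbf c\leftarrow\mathbf r-\mathbf B\mathbf c$, starting from zero, with product networks of accuracy $\eps/m^2$. Each step commits an error $O(\eps)$ in the Euclidean norm. The iteration is a contraction, so the iterates stay bounded and the final error is $O(\eps)$. Further product networks give the energy. The network has width $O(m^2)$ and depth $O(L(L+\log m))$.
\end{proof}

\section{Approximation of the solution set}\label{sec:upper}
In this section $\eps$ is sufficiently small.

\subsection{Removal of the low frequencies}
For $R>0$ let
\[
\Gamma_R(\xi)=\big(1-e^{-\xi\cdot\xi/R^2}\big)\Gamma(\xi)=\Gamma_1(\xi/R).
\]
This symbol is entire and has norm at most one on $\R^d$. It is bounded by a constant on the tube $|\Im\xi|\leq R$, because $\Re(\xi\cdot\xi)\geq|\xi|^2/2$ there once $|\Re\xi|\geq3R$.

\begin{lemma}\label{lem:ewald}
There is $N=O(L)$ with the following property. Let $\ab\in\cA$, $b\in\cD(\ab)$ and $R\geq L$. Let $b_N$ be the Fourier partial sum of $b$ of degree $N$, and let $\beta=\ab-1+b_N$. Then there is a trigonometric polynomial $G$ of degree at most $R^2$ with $\|G\|_{L^2}\leq C$ and
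\begin{equation}\label{eq:neumann}
\Big\|E^{\ab+b}-\sum_{j=0}^N\big(-\Gamma_R(D)\beta\big)^jG\Big\|_{L^2}\leq\eps .
\end{equation}
\end{lemma}
\begin{proof}
Write $a=\ab+b$. By \eqref{eq:LS}, $E^a=G_0-\Gamma_R(D)(a-1)E^a$, where
\[
G_0=F-e^{-|D|^2/R^2}\Gamma(a-1)E^a .
\]
The partial sum $G$ of $G_0$ of degree $\lfloor R^2\rfloor$ has error $O(e^{-cR^2})$. Since $\|\Gamma_R(D)(a-1)\|\leq\rho$, truncating the Neumann series and replacing $b$ by $b_N$ cause an error $O(e^{-cN})$.
\end{proof}

We shall split $\beta=h+\tilde b$, where $h$ does not depend on $b$ and $\tilde b$ is a trigonometric polynomial with $\|\tilde b\|_W\leq C$. The sum in \eqref{eq:neumann} then expands into fewer than $2^{N+1}$ \emph{words} in the operators $\Gamma_R(D)h$ and $\Gamma_R(D)\tilde b$.

\subsection{Bounded nominal coefficients}
\begin{proposition}\label{prop:rough}
For every $\ab\in\cA$ there is a space $Z$ as in Lemma \ref{lem:branch} with $\log\dim Z\leq CL^{d/(2d+1)}$. The constant does not depend on $\ab$.
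\end{proposition}
\begin{proof}
Take $h=\ab-1$, $\tilde b=b_N$, $j=\lceil L^{d/(2d+1)}\rceil$ and $R=2^j\sqrt d\,N^2$. Consider all words with exactly $i$ factors $\tilde b$. Expand these factors into Fourier modes and move the modes to the left by \eqref{eq:shift}. The contribution of these words becomes
\[
\sum_{|\eta_1|_\infty,\dots,|\eta_i|_\infty\leq N}\widehat b(\eta_1)\cdots\widehat b(\eta_i)\;\chi_{\eta_1+\dots+\eta_i}\,W_i(\eta_1,\dots,\eta_i)\,G .
\]
The operator $W_i$ is a signed sum of products of $h$ and of shifts of $\Gamma_R(D)$ by partial sums of the $\eta_l$. It does not depend on $b$. It is holomorphic and bounded by $C^N$ for complex $\eta_l$ with $\sum_l|\eta_l|\leq R$. The other factors are symmetric in $\eta_1,\dots,\eta_i$, so we may replace $W_i$ by its symmetrization.

Now replace $W_i$ by its Taylor polynomial of total degree $m$. Cauchy's estimate for $t\mapsto W_i(t\eta_1,\dots,t\eta_i)$ on $|t|\leq2^j$ bounds the total error by $C^N2^{-jm}$. This is at most $\eps$ for $m=\lceil CL/j\rceil$.

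The Taylor polynomial is symmetric. Its values therefore lie in the span of at most $P(m)$ fixed operators, where $P(m)$ counts the multisets of nonzero multi-indices in $\N_0^d$ of total degree at most $m$. For $s>0$,
\[
\log P(m)\leq sm-\sum_{\alpha\neq0}\log(1-e^{-s|\alpha|})
=sm+\sum_{l\geq1}\frac{(1-e^{-sl})^{-d}-1}{l}\leq sm+Cs^{-d}.
\]
Thus $\log P(m)\leq Cm^{d/(d+1)}$. Let $Z$ be spanned by the functions $\chi_\eta T(\chi_\xi e_l)$, where $T$ runs through these operators for all $i\leq N$, $|\eta|_\infty\leq N^2$, $|\xi|_\infty\leq R^2$ and $l\leq d$. Then
\[
\log\dim Z\leq C\big(j+\log L+(L/j)^{d/(d+1)}\big)\leq CL^{d/(2d+1)} .\qedhere
\]
\end{proof}

\subsection{Nominal coefficients with Fourier decay}
\begin{proposition}\label{prop:smooth}
Let $\ab\in\cA\cap\cB_\omega$, and let $K\geq L$ with $\omega(K)>0$. There is a space $Z$ as in Lemma \ref{lem:branch} with
\[
\log\dim Z\leq C\Big(\log K+\frac{L\log L}{\omega(K)}\Big).
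\]
The constants depend on $\ab$ only through a bound for $\|\ab\|_\omega$.
\end{proposition}
\begin{proof}
Let $h$ be the part of $\ab$ with frequencies $|\xi|_\infty>K$, so that $\|h\|_\infty\leq Ce^{-\omega(K)}$. Then $\tilde b=\beta-h$ has degree at most $K'=\max(K,N)$. Take $R=\sqrt d\,NK'$. The words with more than $r$ factors $h$ contribute at most $C^Ne^{-(r+1)\omega(K)}$. This is at most $\eps$ for $r=\lfloor CL/\omega(K)\rfloor$.

By \eqref{eq:shift}, the other words sum to a linear combination, with coefficients of total modulus at most $C^N$, of functions
\begin{equation}\label{eq:word}
\chi_\eta\,m_0(D)\,h\,m_1(D)\cdots h\,m_i(D)\,G,\qquad i\leq\min(r,N),\quad|\eta|\leq R .
\end{equation}
Each $m_l(R\xi)$ is a product of at most $N$ matrices $\Gamma_1(\xi+\eta')$ with real $\eta'$, $|\eta'|\leq1$.

We claim that, for any fixed $C'$, all such products are uniformly within $e^{-C'L}$ of one space of bounded symbols of dimension $L^{O(1)}$. We approximate separately on two sets.

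On $|\xi|_\infty\leq L$ we use that the product is holomorphic and bounded by $C^N$ for $|\Im\xi|\leq1$. Its tensor Chebyshev expansion of degree $O(L^2)$ then has the required accuracy.

On $|\xi|_\infty>L$, dropping the Gaussian changes each factor by at most $e^{-(L-1)^2}$. With $\hat\xi=\xi/|\xi|$ and $t=1/|\xi|<1/L$,
\[
\Gamma(\xi+\eta')=\frac{(\hat\xi+t\eta')(\hat\xi+t\eta')^\top}{1+2t\,\hat\xi\cdot\eta'+t^2|\eta'|^2}.
\]
The geometric series with $\lceil L\rceil$ terms has error $O((3/L)^L)$. So the product is approximated by a polynomial in $(\hat\xi,t)$ of degree $O(L^2)$. This proves the claim.

For large $C'$, replacing all $m_l$ in \eqref{eq:word} by their approximations costs at most $\eps$ in total. The resulting functions lie in a fixed space of dimension at most $R^CL^{C(r+1)}$.
\end{proof}

\section{Lower bounds and expression rates}\label{sec:lower}
\subsection{Parameters and test fluctuations}\label{sec:params}
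Let $k\geq2$ and $p$ be integers with $p^d\geq2k$. Let $\cT$ be the family of $k$-element subsets of $\{1,\dots,p\}^d$, and put
\begin{gather*}
n=|\cT|=\binom{p^d}{k},\qquad r=d(2k+1)+1,\qquad\Lambda=kp\log n,\\
B=n^{2d+1},\qquad \mathfrak q=7nB^4,\qquad\lambda=\frac1{\mathfrak qn^4},\qquad C_0=8d+10 .
\end{gather*}
We always assume that $n$ is sufficiently large. Constants do not depend on $k$ or $p$. We have $2^k\leq n$, $p^d\leq2\sqrt n$ and $p\leq\sqrt n$. In particular $r=O(\log n)$ and $kp\leq n$, and quantities such as $(r+k+1)!$, $n^r$ and $\lambda^{-kp}$ are at most $e^{C\Lambda}$.

The $d$ vectors
\[
e_1+te_d,\quad\dots,\quad e_{d-1}+te_d,\quad-e_1+te_d
\]
have square $s=1+t^2$. At $t=\ii$ they form a basis of $\C^d$ and a real basis of $\Pi=\R^{d-1}\times\ii\R$. Repeat them cyclically to obtain $\zeta_1(t),\dots,\zeta_r(t)$. Then $\zeta_r(t)=\zeta_1(t)$. We write $\zeta_j=\zeta_j(\ii)$. By translating the origin and choosing where the cycle starts, we arrange that
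\begin{equation}\label{eq:nonzero}
\zeta_1\cdot F(0)\neq0 .
\end{equation}

\emph{Until the end of Section \ref{sec:decouple}, we replace $f$ by its Fourier partial sum of degree $n$.} Then $F$ has degree at most $n$, $\|F\|_W\leq C$ and $|\zeta_1\cdot F(0)|\geq c$.

For a trigonometric polynomial $v$ and $X\in\C^d$, let
\[
v^\sharp(X)=\sum_\eta\widehat v(\eta)\,e^{\lambda\eta\cdot X}.
\]
The map $v\mapsto v^\sharp$ is multiplicative. For $g\in\{0,\dots,p\}^d$ define the node $X^g=n^{-1}(g_1,\dots,g_{d-1},\ii g_d)\in\Pi$, and let $\gamma=(\lambda/n)^{2dp}$. Tensor Lagrange interpolation in the variables $\chi_{e_1},\dots,\chi_{e_d}$ gives complex trigonometric polynomials $\psi_g$, $g\in\{1,\dots,p\}^d$, of degree at most $p$ with
\begin{equation}\label{eq:psi}
\psi_g^\sharp(X^{g})=\gamma,\qquad\psi_g^\sharp(X^{g'})=0\ \ (g'\neq g),\qquad
\|\psi_g\|_W\leq\gamma\,(6n/\lambda)^{dp}\leq n^{-2p}.
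\end{equation}
The bound holds because the interpolation points in each variable have modulus at most $2$ and are $\lambda/(2n)$-separated. Note that $\psi_g^\sharp(0)=0$.

Put $b_y=\sum_gy_g\psi_g$, $a_y=1+b_y$ and $E_y=E^{a_y}$. For $T\in\cT$, let $[y^T]$ denote the Taylor coefficient of $\prod_{g\in T}y_g$. In computing it we may set $y_g^2=0$ for all $g$, and $y_g=0$ for $g\notin T$. All series in $b_y$ are then finite sums.

\subsection{High derivatives of the energy at complex frequencies}
Let $\xi=(\xi_0,\dots,\xi_r)\in(\Z^d)^{r+1}$ and $\nu=-\sum_l\xi_l$. Let $m_T(\xi)$ be the derivative of $J$ of order $r+1+k$ at $a=1$ in the directions $\chi_{\xi_0},\dots,\chi_{\xi_r}$ and $\psi_g$, $g\in T$. By \eqref{eq:LS},
\[
J(a_y+h)-J(a_y)=\sum_{j\geq0}(-1)^j\int_\Omega E_y\cdot h\,\big((1+\Gamma b_y)^{-1}\Gamma h\big)^jE_y .
\]
With \eqref{eq:shift}, this gives
\begin{equation}\label{eq:mT}
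m_T(\xi)=(-1)^r\,[y^T]\sum_\pi\int_\Omega\chi_{-\nu}\,E_y\cdot G_y(\sigma_r)\cdots G_y(\sigma_1)E_y .
\end{equation}
Here $\pi$ runs through the permutations of $\{0,\dots,r\}$, and
\[
\sigma_j=\xi_{\pi(0)}+\dots+\xi_{\pi(j-1)},\qquad
G_y(\sigma)=\Gamma(D+\sigma)\sum_{m\geq0}\big(-b_y\Gamma(D+\sigma)\big)^m .
\]
We use \eqref{eq:mT} as the definition of $m_T(\xi)$ for real $\xi_l$ with $\nu\in\Z^d$.

Fix a unit vector $(c_T)\in\C^\cT$ and $\nu\in\Z^d$ with $|\nu|_\infty\leq3n$. For $t\in[0,1]$ and $z=(z_0,\dots,z_{r-1})\in[0,1]^{dr}$ define
\begin{align*}
&\delta_0=\zeta_1(t),\qquad\delta_l=\zeta_{l+1}(t)-\zeta_l(t)\quad(0<l<r),\qquad\delta_r=-\zeta_r(t),\\
&v_l=e_1/n,\quad\mu_l=z_l/n^2\quad(l<r),\qquad v_r=-re_1/n,\quad\mu_r=-\lambda\nu-\textstyle\sum_{l<r}\mu_l ,
\end{align*}
and, with $s=1+t^2$,
\begin{equation}\label{eq:H}
\xi_l(t,z)=\lambda^{-1}\big(\delta_l/s+v_l+\mu_l\big),\qquad
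H_\nu(t,z)=s^r\sum_Tc_T\,m_T(\xi(t,z)).
\end{equation}
These frequencies sum to $-\nu$.

We shall express $H_\nu(\ii,z)$ through the following function of $X_0,\dots,X_r\in\C^d$. With $\phi_y=a_y^{-1/2}\,\zeta_1\cdot E_y$, let
\begin{equation}\label{eq:Psi}
\Psi(X)=\sum_Tc_T\,[y^T]\;\phi_y^\sharp(X_0)\,\phi_y^\sharp(X_r)\prod_{l=1}^{r-1}\big(1+b_y^\sharp(X_l)\big)^{-1}
=\sum_{\eta_0,\dots,\eta_r}\widehat\Psi(\eta)\,e^{\lambda\sum_l\eta_l\cdot X_l}.
\end{equation}
Only terms with $\sum_l|\eta_l|_\infty\leq2n+kp\leq3n$ occur. Cauchy's estimate on $|y_g|\leq1$, $g\in T$, in the norm $\|\cdot\|_W$ gives
\begin{equation}\label{eq:Psibound}
\sum_\eta|\widehat\Psi(\eta)|\leq\sqrt n\,C^r\leq e^{C\Lambda}.
\end{equation}
Let $\Psi_\nu$ be the part of the sum with $\sum_l\eta_l=\nu$. Finally, for $\ell\in\C^r$ let $X(\ell)$ be the path with
\[
X_r(\ell)=0,\qquad X_j(\ell)-X_{j-1}(\ell)=\ell_j\zeta_j\quad(1\leq j\leq r).
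\]

\begin{lemma}\label{lem:null}
The function $H_\nu$ extends holomorphically to the polydisc of radius $3/2$ in $\C^{1+dr}$, and $|H_\nu|\leq e^{C\Lambda}$ there. Moreover,
\begin{equation}\label{eq:positive}
H_\nu(\ii,z)=-\int\Psi_\nu(X)\,\exp\Big(n^{-2}\sum_{l<r}z_l\cdot X_l\Big)\,d\varpi(X),
\end{equation}
where $\varpi$ is a positive measure on $\{X\in\Pi^{r+1}:X_r=0\}$ that does not depend on $z$. It dominates $C^{-r}$ times the image of Lebesgue measure on $[0,1]^r$ under $\ell\mapsto X(\ell)$.
\end{lemma}
\begin{proof}
\textbf{Holomorphic extension.}
Expand $F$ and the $\psi_g$ in \eqref{eq:mT} into Fourier modes. This writes $m_T$ as a linear combination of entries of products of $r+k$ matrices $\Gamma(\cdot)$, with coefficients of total modulus at most $C(r+k+1)!$. The matrices coming from $E_y$ have norm at most one and do not depend on $(t,z)$. The others form $r$ blocks, one for each $G_y(\sigma_j)$. We attach one factor $s$ to each block.

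Consider block $j$. Let $S=S_j=\{\pi(0),\dots,\pi(j-1)\}$, and denote sums over $S$ by a subscript $S$. Since $\Gamma$ is homogeneous of degree zero, the matrices in this block are
\[
\Gamma(\delta_S+sw),\qquad w=v_S+\mu_S+\lambda\eta,\quad|\eta|_\infty\leq3n .
\]
The set $S$ is nonempty and proper. Hence, on the whole polydisc, $w=m'e_1/n+O(r/n^2)$ for an integer $m'$ with $1\leq|m'|\leq r$.

Write $\delta_S=\alpha+\iota\,te_d$, where $\alpha\in\Z^{d-1}\times\{0\}$ and $\iota=\mathbf 1_{0\in S}-\mathbf 1_{r\in S}$. The first $d-1$ coordinates of $\delta_l$ have an odd sum exactly when $l\in\{0,r\}$. Therefore $|\alpha|^2\equiv\iota\pmod2$, and there are three cases.

(a) If $\alpha=0$, then $\delta_S=0$. The matrices equal $\Gamma(w)$ and are holomorphic and bounded.

(b) If $|\alpha|>1$, then $\iota=0$ or $|\alpha|^2\geq3$. Thus $|\delta_S\cdot\delta_S|\geq|\alpha|^2/4$ for $|t|<3/2$. Since $w=o(1)$, the matrices are again holomorphic and bounded.

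(c) If $|\alpha|=1$, then $\iota=\pm1$ and $\delta_S\cdot\delta_S=s$. Let the block be $\Gamma(x_m)\cdots\Gamma(x_0)$ with $x_i=\delta_S+sw_i$. Then
\[
x_i\cdot x_{i'}=s\,\kappa_{ii'},\qquad
\kappa_{ii'}=1+\delta_S\cdot(w_i+w_{i'})+s\,w_i\cdot w_{i'}=1+o(1),
\]
and so
\begin{equation}\label{eq:block}
s\,\Gamma(x_m)\cdots\Gamma(x_0)=x_mx_0^\top\;\frac{\prod_{i=1}^m\kappa_{i,i-1}}{\prod_{i=0}^m\kappa_{ii}} .
\end{equation}
This is holomorphic and bounded by $C^{m+1}$. The first assertion follows.

\medskip\noindent\textbf{The value of a block at $t=\ii$.}
Here $s=0$, so blocks of types (a) and (b) vanish. For a block of type (c), put $\zeta=\delta_S(\ii)$ and
\[
W=1+2\zeta\cdot(v_S+\mu_S+\lambda D).
\]
Then $\kappa_{ii}$ is the symbol of $W$ at the $i$th frequency, and $\kappa_{ii'}=(\kappa_{ii}+\kappa_{i'i'})/2$. In particular $W$ is invertible on the modes that occur. By \eqref{eq:block}, $sG_y(\sigma_j)$ takes the value
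\[
\zeta\zeta^\top\,W^{-1}\sum_{m\geq0}\Big(-\tfrac12(b_yW+Wb_y)W^{-1}\Big)^m
=\zeta\zeta^\top\Big(\tfrac12(a_yW+Wa_y)\Big)^{-1}.
\]
The operator $W$ is a constant plus a derivation, so $\tfrac12(a_yW+Wa_y)=a_y^{1/2}Wa_y^{1/2}$. The value is therefore
\begin{equation}\label{eq:liouville}
\zeta\zeta^\top\,a_y^{-1/2}\,W^{-1}\,a_y^{-1/2}.
\end{equation}

\noindent\textbf{Summation over permutations.}
Only permutations with all blocks of type (c) contribute. For these, $\iota\neq0$ for every $S_j$. This forces $\{\pi(0),\pi(r)\}=\{0,r\}$, and $\iota$ is the same for all $j$. The vectors $\zeta_j^\pi=\delta_{S_j}(\ii)=\alpha_j+\iota\,\ii e_d$ lie in $\Pi$ and satisfy
\[
\zeta_1^\pi=\zeta_r^\pi=\iota\,\zeta_1,\qquad
\zeta_j^\pi\cdot\zeta_{j+1}^\pi=\alpha_j\cdot\alpha_{j+1}-1\leq0 .
\]
Let $\Upsilon_\pi=\prod_{j<r}|\zeta_j^\pi\cdot\zeta_{j+1}^\pi|$, and let $W_j$ be the operator $W$ of block $j$. By \eqref{eq:liouville}, the contribution of $\pi$ to $H_\nu(\ii,z)$ is
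\[
-\Upsilon_\pi\sum_Tc_T\,[y^T]\int_\Omega\chi_{-\nu}\;\phi_y\,W_r^{-1}a_y^{-1}W_{r-1}^{-1}\cdots a_y^{-1}W_1^{-1}\phi_y .
\]
Label the $r+1$ functions in this product, from right to left, by $\pi(0),\dots,\pi(r)$. For every contributing $\pi$, the labels $0$ and $r$ carry $\phi_y$ and all other labels carry $a_y^{-1}$, as in \eqref{eq:Psi}.

Select the Fourier mode $\eta_l$ from the function with label $l$. The integral over $\Omega$ imposes $\sum_l\eta_l=\nu$, so the vectors $\theta_l=\mu_l+\lambda\eta_l$ sum to zero. The operator $W_j^{-1}$ then acts as multiplication by
\[
\frac12\int_0^\infty e^{-\ell_j(1/2+\zeta_j^\pi\cdot v_{S_j})}\,e^{-\ell_j\zeta_j^\pi\cdot\theta_{S_j}}\,d\ell_j .
\]
The integral converges absolutely, and $\zeta_j^\pi\cdot v_{S_j}$ is real and $o(1)$. Define $X$ by $X_r=0$ and $X_{\pi(j)}-X_{\pi(j-1)}=\ell_j\zeta_j^\pi$. Summation by parts gives
\[
-\sum_j\ell_j\,\zeta_j^\pi\cdot\theta_{S_j}=\sum_l\theta_l\cdot X_l .
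\]
This proves \eqref{eq:positive}, where $\varpi$ is the sum over the contributing $\pi$ of the images of the positive measures
\[
2^{-r}\,\Upsilon_\pi\prod_{j=1}^re^{-\ell_j(1/2+\zeta_j^\pi\cdot v_{S_j})}\,d\ell_j .
\]
The identity permutation contributes, with $\zeta_j^\pi=\zeta_j$ and $\Upsilon_\pi\geq1$. This gives the last assertion.
\end{proof}

\subsection{Quantitative linear independence}
\begin{lemma}\label{lem:indep}
For every unit vector $(c_T)\in\C^\cT$ there is $\xi\in(\Z^d)^{r+1}$ with
\[
\max_l|\xi_l|_\infty\leq n^{C_0},\qquad\Big|\sum_l\xi_l\Big|_\infty\leq3n,\qquad
\Big|\sum_Tc_T\,m_T(\xi)\Big|\geq e^{-C\Lambda}.
\]
The residues modulo $\mathfrak q$ of the first coordinates of $\xi_0,\dots,\xi_{r-1}$ can be prescribed arbitrarily.
\end{lemma}
\begin{proof}
\textbf{A path on which $\Psi$ is not small.}
Choose $T_0$ with $|c_{T_0}|\geq n^{-1/2}$. Divide the first $r-1$ steps of the path $X(\ell)$ into $2k+1$ cycles of $d$ steps, and set $\ell_r=0$. Since $\zeta_1,\dots,\zeta_d$ is a real basis of $\Pi$, one cycle can lead from any node to any other with real $\ell_j$, $|\ell_j|\leq Cp/n\leq1$.

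Fix $k+1$ cycles that start at $0$, visit the nodes $X^g$, $g\in T_0$, and return to $0$. For $U\subset T_0$, insert one idle cycle (all $\ell_j=0$) at $X^g$ for each $g\in U$, and $k-|U|$ idle cycles at the end. Call the resulting vector $\ell^U$. An idle cycle leaves the other points of the path unchanged. By \eqref{eq:psi}, it multiplies the product in \eqref{eq:Psi} by $(1+\gamma y_g)^{-d}=1-d\gamma y_g$ if it is placed at $X^g$, and by $1$ if it is placed at $0$. Hence
\[
\Psi(X(\ell^U))=\sum_Tc_T\,[y^T]\;\Xi(y)\prod_{g\in U}(1-d\gamma y_g),
\]
where $\Xi$ does not depend on $U$, and $\Xi(0)=(\zeta_1\cdot F(0))^2$. The alternating sum over $U$ of the last product is $(d\gamma)^k\prod_{g\in T_0}y_g$. All sets $T$ have $k$ elements, so
\[
\sum_{U\subset T_0}(-1)^{|U|}\,\Psi(X(\ell^U))=c_{T_0}\,\Xi(0)\,(d\gamma)^k .
\]
By \eqref{eq:nonzero}, this has modulus at least $e^{-C\Lambda}$. There are $2^k$ sets $U$ and at most $(6n+1)^d$ values of $\nu$. Thus $|\Psi_\nu(X(\ell^U))|\geq e^{-C\Lambda}$ for some $U$ and $\nu$. We fix this $\nu$.

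\medskip\noindent\textbf{Positivity.}
By \eqref{eq:Psibound} and the smallness of $\lambda$, the entire function $\ell\mapsto\Psi_\nu(X(\ell))$ is bounded by $e^{C\Lambda}$ on the polydisc of radius $3/2$. Since $r\Lambda^2=O(n\log^5n)$, Lemma \ref{lem:prop} gives a cube of side $n^{-2}$ in $[0,1]^r$ on which its modulus is at least $e^{-C\Lambda}$. By Lemma \ref{lem:null},
\[
\int|\Psi_\nu|^2\,d\varpi\geq e^{-C\Lambda}.
\]
For $X\in\Pi$, the complex conjugate of $e^{\lambda\eta\cdot X}$ is $e^{\lambda\eta^*\cdot X}$, where $\eta^*$ is $\eta$ with its last coordinate negated. Expanding $\overline{\Psi_\nu}$ and using \eqref{eq:positive}, we find
\[
\int|\Psi_\nu|^2\,d\varpi=-\sum_{\eta_0+\dots+\eta_r=\nu}\overline{\widehat\Psi(\eta)}\;H_\nu\big(\ii,(n^2\lambda\eta_l^*)_{l<r}\big).
\]
All arguments lie in the closed unit polydisc. By \eqref{eq:Psibound}, $|H_\nu|\geq e^{-C\Lambda}$ at one of them.

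\medskip\noindent\textbf{Return to integer frequencies.}
Lemma \ref{lem:prop} now gives a cube of side $n^{-2}$ in $[0,1]^{1+dr}$ on which $|H_\nu|\geq e^{-C\Lambda}$. Fix $t$ and let $z$ vary in this cube. By \eqref{eq:H}, the frequencies $\xi_0,\dots,\xi_{r-1}$ range independently over cubes of side $n^{-4}/\lambda=\mathfrak q$. These contain integer points with the prescribed residues, and then $\xi_r=-\nu-\sum_{l<r}\xi_l$ is an integer point too. Finally, $s^r\leq2^r$ and $|\xi_l|_\infty\leq Cr/\lambda\leq n^{C_0}$.
\end{proof}

\subsection{Superposition without interference}\label{sec:decouple}
Given $\eta_1,\dots,\eta_n\in\Z^d$, define a vector in $\C^n$ and an $n\times n$ matrix by
\begin{equation}\label{eq:M}
\mathbf p(a)_j=\int_\Omega\chi_{\eta_j}\,E^a\cdot E^a,\qquad
\bM(a)_{jT}=[y^T]\,\mathbf p(a+b_y)_j .
\end{equation}
By \eqref{eq:linearize}, $\mathbf p(a)_j$ is the derivative of $J$ at $a$ in the direction $\chi_{\eta_j}$. By Cauchy's estimate, the entries of $\bM(a)$ are uniformly bounded on each ball $\|a-1\|_\infty\leq\rho'<1$.

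\begin{lemma}\label{lem:det}
There are $\eta_1,\dots,\eta_n$ with $|\eta_j|_\infty\leq n^{C_0}$, and a complex trigonometric polynomial $P$ of degree at most $n^{C_0}$ with $\|P\|_W\leq1$, such that
\[
\max_{|u|=\tau}|\det\bM(1+uP)|\geq\tau^{rn}e^{-Cn\Lambda}\qquad\text{for all }0<\tau\leq1/2 .
\]
\end{lemma}
\begin{proof}
We choose tuples $\xi^1,\dots,\xi^n$ successively. At step $j$, take a unit vector $(c_T)$ with $\sum_Tc_Tm_T(\xi^i)=0$ for all $i<j$. Let $\xi^j$ be given by Lemma \ref{lem:indep}, with
\begin{equation}\label{eq:labels}
\xi_l^j\cdot e_1\equiv7n\,\big(1+2^lB+jB^2+j^2B^3\big)\pmod{\mathfrak q},\qquad0\leq l<r .
\end{equation}
Each row of the matrix $(m_T(\xi^j))_{j,T}$ then has distance at least $e^{-C\Lambda}$ from the span of the earlier rows. Its determinant has modulus at least $e^{-Cn\Lambda}$. Put
\[
\eta_j=\xi_r^j,\qquad P=\frac1{nr}\sum_{j=1}^n\sum_{l=0}^{r-1}\chi_{\xi_l^j}.
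\]

Let $m\leq r$. The coefficient of $u^m$ in $\bM(1+uP)_{jT}$ is a sum over $m$-tuples of pairs $(j_i,l_i)$. A tuple contributes only if $|\eta_j+\sum_i\xi_{l_i}^{j_i}|_\infty\leq3n$, because the two factors $F$ and the $k$ factors $\psi_g$ have total degree at most $3n$. In that case
\[
\Big|\sum_i\xi_{l_i}^{j_i}-\sum_{l<r}\xi_l^j\Big|_\infty\leq6n .
\]
The first coordinate of this difference is a multiple of $7n$, so it vanishes. Since $r\max(2^r,n^2)<B$, adding the brackets in \eqref{eq:labels} produces no carries in base $B$. Comparing digits gives
\[
m=r,\qquad\sum_i2^{l_i}=2^r-1,\qquad\sum_ij_i=rj,\qquad\sum_ij_i^2=rj^2 .
\]
Hence $\sum_i(j_i-j)^2=0$. Also the $l_i$ are distinct, since a sum of $r$ powers of two with a repetition has fewer than $r$ binary ones. Only the $r!$ orderings of $(j,0),\dots,(j,r-1)$ remain, and
\[
\bM(1+uP)_{jT}=(u/(nr))^r\,m_T(\xi^j)+O(u^{r+1}).
\]
The coefficient of $u^{rn}$ in the determinant thus has modulus at least $e^{-Cn\Lambda}$. Cauchy's estimate completes the proof.
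\end{proof}

\subsection{Construction of hard nominal coefficients}
We return to the original source term $f$.

\begin{proposition}\label{prop:hard}
Let $a_0\in\cA$ be a trigonometric polynomial, and let $\vartheta_0\in(0,1)$. There are $C_1$ and $n_0$ with the following property. Let $k,p,n$ be as in Section \ref{sec:params}, with $n\geq n_0$. Let $e^{-\sqrt n}\leq\tau\leq1/n$ and
\begin{equation}\label{eq:eps}
\eps=\exp\big(-C_1k\,(p\log n+|\log\tau|)\big).
\end{equation}
Then there are $\vartheta\in[\vartheta_0,1]$ and a real trigonometric polynomial $w$ of degree at most $n^{C_0}$, with $\|w\|_W\leq3\tau$, such that every real $\ab$ with
\[
\big\|\ab-\big(1+\vartheta(a_0-1)+w\big)\big\|_\infty\leq\eps
\]
belongs to $\cA$ and satisfies $\Ntr(\ab,\eps)\geq n^{1/7}$ and $\Mup(\ab,\eps)\geq n^{1/7}$.
\end{proposition}
\begin{proof}
Constants may now depend on $a_0$ and $\vartheta_0$. Let $\Lambda'=\Lambda+k|\log\tau|$, and note that $\Lambda'=o(n)$.

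\medskip\noindent\textbf{A real coefficient.}
For the truncated source term, and with $\eta_j$ and $P$ from Lemma \ref{lem:det}, consider
\[
\Delta(\vartheta,u_1,u_2)=\det\bM\big(1+\vartheta(a_0-1)+\tau u_1\Re P+\tau u_2\Im P\big).
\]
This function is holomorphic and bounded by $(Cn)^n$ for $|\vartheta|<(1+\rho)/(2\rho)$ and $|u_1|,|u_2|<3/2$. By Lemma \ref{lem:det}, $|\Delta(0,u,\ii u)|\geq e^{-Cn\Lambda'}$ for some $u$ with $|u|=1$. The two-constants inequality \eqref{eq:twoconst} in the variable $\vartheta$ gives the same bound, with a larger $C$, at some $\vartheta\in[\vartheta_0,1]$. Lemma \ref{lem:prop} then gives it at some $(u_1,u_2)\in[0,1]^2$.

Let $a_*$ be the corresponding real coefficient. Since $\|\bM(a_*)\|_2\leq Cn$, at least $\lceil n/2\rceil$ singular values of $\bM(a_*)$ are at least $e^{-C\Lambda'}$. Restoring the source term changes $\bM(a_*)$ by $O(ne^{-cn})$. As $\Lambda'=o(n)$, the conclusion persists. From now on $\mathbf p$ and $\bM$ refer to the original $f$.

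\medskip\noindent\textbf{Real fluctuations.}
Let $Y$ be the compact set of all functions
\[
\sum_{g\in T}\big(y_g'\Re\psi_g+y_g''\Im\psi_g\big),\qquad T\in\cT,\quad y_g',y_g''\in[0,1].
\]
By \eqref{eq:psi}, each $b\in Y$ satisfies
\[
\|b\|_{W^{j,\infty}}\leq2kn^{-2p}(Cp)^j\leq2kn^{-2p}e^{Cp/A}A^jj! .
\]
For large $n$, therefore, all nominal coefficients $\ab$ considered below belong to $\cA$ and satisfy $Y\subset\cD(\ab)$. We claim that, for some $\delta=e^{-C\Lambda'}\leq1$,
\begin{equation}\label{eq:far}
\max_{b\in Y}\dist(\mathbf p(a_*+b),Z)\geq\delta\qquad\text{for all subspaces }Z\subset\C^n\text{ with }\dim Z<n/2 .
\end{equation}
Indeed, there is a unit vector $\mathbf v\perp Z$ with $|\mathbf v^*\bM(a_*)|\geq e^{-C\Lambda'}$. One entry of this row, with index $T$, obeys a bound of the same form. By \eqref{eq:M} and Cauchy's estimate, so does $\mathbf v^*\mathbf p(a_*+b_y)$ for some $y$ supported in $T$ with $|y|_\infty\leq1$. Apply Lemma \ref{lem:prop} in the $2k$ variables $(y',y'')$, at the point $(y,\ii y)$. This proves \eqref{eq:far}.

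\medskip\noindent\textbf{The number of trunk functions.}
Suppose that $\|\ab-a_*\|_\infty\leq\delta/n$, and let $m=\Ntr(\ab,\delta/n)$. The fields $E^{a_*+b}$, $b\in Y$, are within $C\delta/n$ in $L^2$ of a space of dimension $m+1$. Their squares are within $C\delta/n$ in $L^1$ of a space of dimension at most $(m+1)^2$. The vectors $\mathbf p(a_*+b)$ are thus within $C\delta/\sqrt n<\delta$ of a space of at most that dimension. By \eqref{eq:far}, $(m+1)^2\geq n/2$, and so $m\geq n^{1/7}$.

\medskip\noindent\textbf{Networks for the energy.}
Let $R=\lceil n/2\rceil$. Choose $b_1,\dots,b_R\in Y$ to maximize the Gram determinant of the vectors $\mathbf p_i=\mathbf p(a_*+b_i)$. By \eqref{eq:far}, the maximum is positive, and each $\mathbf p_i$ has distance at least $\delta$ from the span of the others. Hence there are $\mathbf w_i\in\C^n$ with $|\mathbf w_i|\leq1/\delta$, $\mathbf w_i\cdot\mathbf p_i=1$, and $\mathbf w_i\cdot\mathbf p_{i'}=0$ for $i'\neq i$. Let $\kappa=\tau\delta^2/n^5$. For $\varsigma\in\{\pm1\}^R$ put
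\[
h_\varsigma=\kappa\,\Re\sum_{i=1}^R\sum_{j=1}^n\varsigma_i\,(\mathbf w_i)_j\,\chi_{\eta_j}.
\]
Then $\|h_\varsigma\|_W\leq\tau\delta/n^3$ and $\int h_\varsigma|E^{a_*+b_i}|^2=\kappa\varsigma_i$. Choose $C_1$ so large that $\eps\leq\kappa/n$. By \eqref{eq:linearize} and Lipschitz continuity,
\begin{equation}\label{eq:signs}
\varsigma_i\big(J(\ab+b_i)-J(a_*+b_i)\big)\geq\kappa/2>\eps\qquad\text{whenever }\|\ab-a_*-h_\varsigma\|_\infty\leq\eps .
\end{equation}

Suppose that for every $\varsigma$ some such $\ab$ has $\Mup(\ab,\eps)\leq M$, where $M=\lfloor n^{1/7}\rfloor$. Restrict the encoders to the span of $Y$, which has dimension at most $2p^d$, and absorb them into the first layer. A network of size $M$ has at most $M$ hidden units that do not vanish identically. All these networks therefore belong to one architecture with $M+1$ units, each connected to all inputs and all earlier units. It has $O(M(M+p^d))$ parameters. By \eqref{eq:signs}, its pseudodimension is at least $R$. The bound of \cite{BHLM} yields
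\[
n/2\leq CM^2(M+p^d)\leq Cn^{2/7+1/2},
\]
which is false for large $n$.

Hence there is one $\varsigma$ for which all $\ab$ in \eqref{eq:signs} have $\Mup(\ab,\eps)\geq n^{1/7}$. These $\ab$ also satisfy $\|\ab-a_*\|_\infty\leq\delta/n$, and $\eps\leq\delta/n$, so the bound on $\Ntr$ applies to them. The proposition holds with $w=\tau u_1\Re P+\tau u_2\Im P+h_\varsigma$.
\end{proof}

\subsection{Operator network expression rates}
We now combine the upper and lower bounds. The assumptions of Section \ref{sec:problem} remain in force, and $\cC$ denotes any one of $\Ntr$, $\Mbr$ and $\Mup$. A set is \emph{residual} if it contains a countable intersection of open dense sets. By Baire's theorem, residual subsets of $\cA\cap\cB_\omega$ and of $\cA\cap C^\infty(\Omega)$ are dense. For $\theta>0$ let
\[
\varphi_\theta(L)=\begin{cases}L^{d/(2d+1)},&\theta\leq1+1/d,\\(L\log L)^{1/(1+\theta)},&\theta>1+1/d.\end{cases}
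\]

\begin{theorem}\label{th:rates}
Let $\theta>0$.
\begin{enumerate}
\item[(i)] For all small $\eps$ and all $\ab\in\cA$,
\[
\log\cC(\ab,\eps)\leq CL^{d/(2d+1)}.
\]
For $\ab\in\cA$ in a bounded subset of $\cB_\theta$, $\log\cC(\ab,\eps)\leq C\varphi_\theta(L)$, with constants depending on $\theta$ and on the subset.
\item[(ii)] For all small $\eps$ there is a trigonometric polynomial $\ab_\eps\in\cA$, with $\ab_\eps\to1$ in $\cB_\theta$ as $\eps\to0$, such that
\[
\log\cC(\ab_\eps,\eps)\geq c\,\varphi_\theta(L).
\]
Here $c>0$ does not depend on $\eps$.
\item[(iii)] Let $\tilde\varphi(L)=o(\varphi_\theta(L))$ be given. For all $\ab$ in a residual subset of $\cA\cap\cB_\theta$,
\[
\log\cC(\ab,\eps)\geq\tilde\varphi(L)\qquad\text{along a sequence }\eps\to0 .
\]
The same holds in $\cA\cap C^\infty(\Omega)$ for any given $\tilde\varphi(L)=o(L^{d/(2d+1)})$.
\end{enumerate}
In particular, for all $\ab$ in a residual subset of $\cA\cap C^\infty(\Omega)$,
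\[
\limsup_{\eps\to0}\frac{\log\log\cC(\ab,\eps)}{\log|\log\eps|}=\frac d{2d+1}.
\]
\end{theorem}
\begin{proof}
(i) Apply Lemma \ref{lem:branch}, with $\eps/C$ in place of $\eps$, to the space of Proposition \ref{prop:rough}. For $\theta>1+1/d$, use Proposition \ref{prop:smooth} with $\log K=(L\log L)^{1/(1+\theta)}$.

(ii) We use Proposition \ref{prop:hard} with $\omega=\omega_\theta$ and
\begin{equation}\label{eq:tau}
\tau=n^{-1}e^{-\omega(n^{C_0})},\qquad\text{so that}\qquad\|w\|_\omega\leq3/n .
\end{equation}
Then $|\log\tau|\asymp\log n+\log^\theta n$, which is at most $\sqrt n$ for large $n$. We choose $p$ in terms of $k$, and write $\eps_k=e^{-L_k}$ for the accuracy \eqref{eq:eps}.

If $\theta\leq1+1/d$, take $p=\lceil(2k)^{1/d}\rceil$. Then $\log n\asymp k$ and $L_k\asymp k^{2+1/d}$.

If $\theta>1+1/d$, take $p=\lceil k^{\theta-1}\rceil$. Since $d(\theta-1)>1$, we have $p^d\geq2k$ for large $k$, $\log n\asymp k\log k$, and $L_k\asymp k^{1+\theta}\log^\theta k$.

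In both cases $\log n\asymp\varphi_\theta(L_k)$ and $L_{k+1}\asymp L_k$. Take $a_0=1$ and the largest $k$ with $\eps_k\geq\eps$. Since $\cC$ is nonincreasing in $\eps$ and $\Ntr\leq\Mbr$, this proves (ii).

(iii) Let $\mathcal U$ be a nonempty open subset of $\cA\cap\cB_\theta$. It contains a trigonometric polynomial $a_0$ and, for some $\vartheta_0<1$, a neighborhood of the segment $\{1+\vartheta(a_0-1):\vartheta_0\leq\vartheta\leq1\}$. Apply Proposition \ref{prop:hard} with the parameters above. By \eqref{eq:tau}, for every large $k$ there is a nonempty open subset of $\mathcal U$ on which
\[
\log\cC(\ab,\eps_k)\geq c_{\mathcal U}\,\varphi_\theta(L_k)\geq\tilde\varphi(L_k).
\]
Thus, for each $i\in\N$, the set of $\ab$ that satisfy the asserted inequality for some $\eps<1/i$ has dense interior. Intersect these sets over $i$. For $C^\infty(\Omega)$, use the parameters for $\theta=1+1/d$ and the embedding $\cB_\theta\subset C^\infty(\Omega)$. The last assertion follows from (i) and (iii) with $\tilde\varphi(L)=L^{d/(2d+1)}/\log L$.
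\end{proof}

\begin{theorem}\label{th:threshold}
Let $\omega$ be a weight.
\begin{enumerate}
\item[(i)] Suppose that $\omega(t)\geq t^\alpha$ for some $\alpha>0$ and all large $t$. Then for each $\ab\in\cA\cap\cB_\omega$ there is $\kappa$ such that $\cC(\ab,\eps)=O(|\log\eps|^\kappa)$ as $\eps\to0$.
\item[(ii)] Otherwise, for all $\ab$ in a residual subset of $\cA\cap\cB_\omega$, no such $\kappa$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Use Proposition \ref{prop:smooth} with $K=L^{\max(1,1/\alpha)}$, and Lemma \ref{lem:branch}.

(ii) Fix $k\geq2$, $a_0$ and $\vartheta_0$, and allow constants to depend on them. Then $n\asymp p^{dk}$. By assumption there are arbitrarily large $t$ with $\omega(t)\leq t^{1/(2dkC_0)}$. For such a $t$, take the largest $p$ with $n^{C_0}\leq t$. Then $t\leq Cp^{dkC_0}$, and so $\omega(n^{C_0})\leq\omega(t)\leq C\sqrt p$. The choice \eqref{eq:tau} gives $|\log\tau|\leq p\leq\sqrt n$ for large $p$.

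Proposition \ref{prop:hard} therefore applies, with $L\leq Cp\log p\leq p^2$. Since $d\geq2$, its lower bound is $n^{1/7}\geq cp^{2k/7}\geq L^{k/8}$ for large $p$. As in the proof of Theorem \ref{th:rates}(iii), the set of $\ab$ with $\cC(\ab,\eps)\geq L^{k/8}$ for some $\eps<1/i$ has dense interior. Intersect these sets over $i$ and $k$.
\end{proof}

\section{Generalizations}\label{sec:gen}
\subsection{Parametric and anisotropic coefficients}
The lower bounds use only the fluctuations in the set $Y$ from the proof of Proposition \ref{prop:hard}. These have degree at most $p$ and satisfy $\|b\|_W\leq2kn^{-2p}$. Theorems \ref{th:rates} and \ref{th:threshold} therefore remain true if $\cD(\ab)$ is further restricted by $|\widehat b(\xi)|\leq c_1e^{-c_2|\xi|}$, for any fixed $c_1,c_2>0$. This covers affine-parametric Fourier models with exponentially decaying amplitudes, however small. The lower bounds also apply to any class of matrix-valued coefficients that contains the isotropic ones $(\ab+b)\mathbf I$, $b\in\cD(\ab)$.

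\subsection{One space dimension}
The assumption $d\geq2$ is necessary. For $d=1$ we have $E^a=(c_a-f_1)/a$, where $f_1$ is a periodic primitive of $f$ and $c_a$ is a uniformly bounded constant. Truncate the series $1/a=\sum_j(1-\ab-b)^j$, and the Fourier series of $b$ and $f_1$, at order $O(L)$. Then $E^a$ is within $\eps$ of the span of the functions $\ab^{\,j}\chi_\eta$ with $j=O(L)$ and $|\eta|=O(L^2)$. The proof of Lemma \ref{lem:branch} gives polylogarithmic size for every $\ab\in\cA$.

\section{Conclusions}\label{sec:conc}
In dimension $d\geq2$, the exponential convergence proved in \cite{MS} depends on the regularity of the whole coefficient, including the part that never varies. Within the classes $\cB_\omega$, it extends to Gevrey nominal coefficients and no further, even if the trunk is free or only the energy is wanted. Beyond that threshold the loss is limited: branch networks of size $\exp(O(|\log\eps|^{d/(2d+1)}))$ always suffice, and this exponent is optimal for generic smooth coefficients.

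The worst-case lower bounds hold at every small accuracy, whereas those for a single nominal coefficient hold along a sequence. We have not determined the constants in the exponents. We also leave open whether a smooth non-analytic boundary has the same effect as a smooth non-analytic nominal coefficient.

\appendix
\section{From complex to real arguments}\label{sec:app}
We use the two-constants theorem in the following form \cite[Section 4.3]{Ransford}. Let $U\subset\C$ be a bounded convex domain, $I\subset U$ a nondegenerate compact segment, and $w_0\in U$. There is $\alpha\in(0,1]$ such that every bounded holomorphic function $h$ on $U$ satisfies
\begin{equation}\label{eq:twoconst}
|h(w_0)|\leq\big(\max_I|h|\big)^\alpha\big(\sup_U|h|\big)^{1-\alpha}.
\end{equation}

\begin{lemma}\label{lem:prop}
For each $C'>0$ there is $C''>0$ with the following property. Let $m\in\N$ and $\Lambda\geq1$. Let $H$ be holomorphic on $\{z\in\C^m:|z|_\infty<3/2\}$ with $|H|\leq e^{C'\Lambda}$. Suppose that $|H(z^*)|\geq e^{-C'\Lambda}$ for some $z^*$ with $|z^*|_\infty\leq1$. Then $|H|\geq e^{-C''\Lambda}$ on a closed cube in $[0,1]^m$ of side $1/(C''m\Lambda^2)$.
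\end{lemma}
\begin{proof}
Let $x^\circ=(\frac12,\dots,\frac12)$ and
\[
z(w)=x^\circ+w\Im z^*+w^2(x^\circ-\Re z^*).
\]
Then $z(\ii)=z^*$. For $y\in[0,1]$, convexity of the square gives $|z_j(\ii y)|^2\leq(1-y^2)/4+y^2|z_j^*|^2\leq1$. On the $\frac1{10}$-neighborhood $U$ of the segment $[0,\ii]$ we have $|z_j'|\leq4.3$, and hence $|z_j|\leq1.43$. For $w\in I=[-\frac1{20},\frac1{20}]$, the point $z(w)$ lies in $[0,1]^m$. Applying \eqref{eq:twoconst} to $H\circ z$ yields
\[
M:=\max_{[0,1]^m}|H|\geq e^{-C\Lambda},
\]
where $C$ depends only on $C'$.

Let $P$ be the Taylor polynomial of $H$ at $0$ of total degree $N$. Cauchy's estimate on complex lines through $0$ gives $|H-P|\leq2e^{C'\Lambda}(2/3)^N$ on $[0,1]^m$. This is at most $M/8$ for some $N=O(\Lambda)$, $N\geq1$. Markov's inequality gives $|\partial_jP|\leq2N^2\max_{[0,1]^m}|P|\leq3N^2M$ on $[0,1]^m$. Take a cube in $[0,1]^m$ of side $1/(12mN^2)$ that contains a maximum point of $|H|$. On it, $|H|\geq M-M/8-M/4-M/8=M/2$.
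\end{proof}

\end{document}
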